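# Worst-Case Minimal Investment Risk of Independent Assets with Non-identical Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica analysis expresses the minimal investment risk of the mean-variance model through the variances of the returns, provided that higher moments stay bounded as the market grows. We ask how large this risk can be when only the variances are known. Consider $N$ independent assets whose centered returns are uncorrelated across $p$ scenarios. Let $\gamma$ be $p/N$ times the concentrated investment level of the inverse-variance portfolio. For $p\to\infty$ with $\gamma$ bounded, we prove that the expected minimal risk is at most $\Phi(\gamma)+o(1)$ times the annealed risk. Here $\Phi(\gamma)=1/(e-\gamma)$ for $\gamma\le1$ and $\Phi(\gamma)=1/[\gamma(e^{1/\gamma}-1)]$ for $\gamma\ge1$. The bound is asymptotically attained for every pair of limiting values of the two factors of $\gamma$. For identical variances and $2\le N\le p$, we obtain an exact finite-size inequality whose only extremizer is a regular simplex. The extremal markets have singular sample covariance matrices, but we show that the replica value can be exceeded in nonsingular markets as well.

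## I. Introduction

In the mean-variance model of Markowitz [1], an investor spreads a budget over $N$ assets so as to minimize the variance observed in $p$ return scenarios. The weights are chosen after the scenarios are seen. The expected minimal (quenched) risk is therefore no larger than the minimal expected (annealed) risk, and the gap measures how well the assets can hedge one another within the sample.

Ciliberti and Mézard [2] and Shinzato [3] studied quenched investment risks by replica analysis. Shinzato [4] then allowed asset $i$ its own variance $s_i$ and obtained the minimal risk per asset $(\alpha-1)/(2\langle s^{-1}\rangle)$, where $\alpha=p/N>1$. For normal returns this also follows from exact distribution theory [5]. Bodnar et al. [6] treated the large-dimensional minimum variance portfolio for a fixed law with more than four moments. El Karoui [7] found that, among elliptical models, risk is underestimated least in the normal case. Mourtada [8] proved a distribution-free bound showing that normal designs are nearly the most favorable for out-of-sample least squares.

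The formula of [4] contains only the variances, but its derivation assumes that the higher moments do not grow with $N$. This excludes a natural model of the corporate bonds that motivate that paper, namely bonds that default only a few times in the whole sample. Without a moment assumption, the only general upper bound we know of is the annealed risk itself [3], which is also the bound given by Maurey's empirical method [9].

Two results from other fields are close to our problem. Berend and Kontorovich [10] maximized the expected missing mass of a distribution on finitely many points. This corresponds to identically distributed assets with only $p+1$ possible return vectors. The Kaczmarz estimate of Strohmer and Vershynin [11] gives the first bound of our Theorem 2 when all return vectors have the same deterministic length. We assume neither condition, and we allow different variances. Adding one vector at a time and controlling the increments by martingale bounds is a familiar technique in covariance estimation [12, 13].

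In this paper, we determine the asymptotic worst case over all independent assets with centered, serially uncorrelated returns, given $\alpha$, $\langle s^{-1}\rangle$ and $\langle s^{-2}\rangle$. The answer involves both annealed quantities of [4]: the investment risk and the concentrated investment level. We then examine independent defaults, symmetric returns, and markets with a nonsingular sample covariance matrix.

## II. Materials and Methods

### A. Mean-variance model

Let $x_i=(x_{i1},\dots,x_{ip})^{\rm T}\in\mathbf R^p$ be the centered returns of asset $i$. We call the market *admissible* if $x_1,\dots,x_N$ are independent and
$$E[x_i]=0,\qquad E[x_ix_i^{\rm T}]=s_iI_p,\qquad 0<s_i<\infty. \tag{1}$$
The laws are otherwise arbitrary and may depend on $i$, $N$ and $p$. Independent entries $x_{i\mu}$, as in [4], are a special case.

The investment risk is $\mathcal H(w)=\frac1{2N}\|\sum_iw_ix_i\|^2$, and the budget constraint is $\sum_iw_i=N$. The minimal risk per asset is thus
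$$\varepsilon=\frac D2,\qquad D=\min\Big\{\Big\|\sum_iv_ix_i\Big\|^2:\ \sum_iv_i=1\Big\}. \tag{2}$$
In other words, $D$ is the squared distance from the origin to the affine hull of the return vectors. It is defined for all $N$ and $p$, whether or not the optimal portfolio is unique.

Write $\langle f(s)\rangle=N^{-1}\sum_if(s_i)$ and $\alpha=p/N$. The expected risk is minimized by $w_i\propto1/s_i$. The expected risk per asset of this portfolio and its concentrated investment level $N^{-1}\sum_i w_i^2$ are
$$\varepsilon^{\rm OR}=\frac{\alpha}{2\langle s^{-1}\rangle},\qquad q_w^{\rm OR}=\frac{\langle s^{-2}\rangle}{\langle s^{-1}\rangle^2}. \tag{3}$$
In particular, $E[\varepsilon]\le\varepsilon^{\rm OR}$. For $\alpha>1$, the replica value of [4] is $\varepsilon^{\rm R}=(1-1/\alpha)\varepsilon^{\rm OR}$. We define
$$\gamma=\alpha q_w^{\rm OR},\qquad F(\gamma)=\min_{H\ge\gamma}He^{1/H}-\gamma=\begin{cases}e-\gamma,&\gamma\le1,\\ \gamma(e^{1/\gamma}-1),&\gamma\ge1,\end{cases} \tag{4}$$
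and $\Phi=1/F$. The function $\Phi$ increases from $1/e$ to $1$.

**Theorem 1.** (i) For every $\Gamma>0$ there is a constant $C$ such that every admissible market with $\gamma\le\Gamma$ satisfies
$$E[\varepsilon]\le\big(\Phi(\gamma)+Cp^{-1/6}\big)\,\varepsilon^{\rm OR}. \tag{5}$$
The same bound holds for $\varepsilon$ itself with probability at least $1-Cp^{-1/3}$.

(ii) Let $\alpha_0>0$, $q_0\ge1$ and $c_0>0$. There are admissible markets with $N\to\infty$, $\alpha\to\alpha_0$, $q_w^{\rm OR}\to q_0$ and $\langle s^{-1}\rangle\to c_0$ for which
$$E[\varepsilon]/\varepsilon^{\rm OR}\to\Phi(\alpha_0q_0).$$
If $q_0=1$, their variances are identical. If $q_0>1$, there are two variances, one of which tends to infinity.

Part (i) is proved in Sec. II C and part (ii) in Sec. III A.

### B. Adding one asset

Put $a_i=1/s_i$ and, for $0\le k\le N$,
$$y_k=\min\{\|z\|^2:\ x_i\cdot z=1\text{ for all }i\le k\},\qquad u_k=p-\dim\operatorname{span}(x_1,\dots,x_k).$$
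We set $y_k=\infty$ if there is no such $z$. Thus $y_0=0$, $u_0=p$, and $y_k$ is nondecreasing.

We have $y_N=1/D$. To see this, let $r$ be the point of the affine hull nearest to the origin. Every feasible $z$ satisfies $r\cdot z=1$, and $r/\|r\|^2$ is feasible when $r\ne0$.

Suppose that $y_{k-1}<\infty$, and let $z$ be the corresponding minimizer. It lies in the span of $x_1,\dots,x_{k-1}$. Let $Q$ project onto the orthogonal complement of that span, and set
$$\xi_k=1-x_k\cdot z,\qquad d_k=\|Qx_k\|.$$
The feasible vectors at step $k$ are the vectors $z+h$ with $Qh=h$ and $x_k\cdot h=\xi_k$. Hence $y_k-y_{k-1}=\xi_k^2/d_k^2$, with the conventions $0/0=0$ and $\xi^2/0=\infty$ for $\xi\neq0$. It follows that
$$y_k-y_{k-1}\ge(2c\,\xi_k-c^2d_k^2)_+\quad\text{for every }c\ge0, \tag{6}$$
$$\xi_k\ne0\ \Longrightarrow\ u_k=u_{k-1}-1\ \text{ or }\ y_k=\infty. \tag{7}$$

Write $E_{k-1}$ and $P_{k-1}$ for conditioning on $x_1,\dots,x_{k-1}$. By (1),
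$$E_{k-1}[\xi_k]=1,\qquad E_{k-1}[\xi_k^2]=1+\frac{y_{k-1}}{a_k},\qquad E_{k-1}[d_k^2]=\frac{u_{k-1}}{a_k}. \tag{8}$$
The Cauchy–Schwarz inequality then gives
$$P_{k-1}(\xi_k\ne0)\ge\frac{a_k}{a_k+y_{k-1}}. \tag{9}$$
These relations describe a feedback. While the risk is high, new assets are likely to use up unspanned directions. When few directions remain, each new asset must lower the risk by more.

### C. Analysis for non-identical variances

We prove Theorem 1(i). Since $E[\varepsilon]\le\varepsilon^{\rm OR}$, we may assume that $p$ is large in terms of $\Gamma$. Rescale all returns by a common factor and order the assets so that
$$a_1\le\dots\le a_N,\qquad\sum_ka_k=p,\qquad\sum_ka_k^2=\gamma p. \tag{10}$$
Then $\varepsilon/\varepsilon^{\rm OR}=D=1/y_N$ and $a_k\le\sqrt{\gamma p}$. Let $\delta=p^{-1/6}$.

**Step 1: two martingales.** Define
$$\chi_k=\mathbf 1\{y_{k-1}\le3\},\qquad\nu_k=\frac{u_k}p+\delta,\qquad c_k=\frac{a_k}{p\nu_{k-1}},$$
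$$Y_k=\chi_k(2c_k\xi_k-c_k^2d_k^2)_+,\qquad Z_k=\chi_k\mathbf 1\{\xi_k\ne0\},$$
where $Y_k=Z_k=0$ if $\chi_k=0$. Since $c_ku_{k-1}/a_k\le1$ and $Y_k\le2c_k|\xi_k|\chi_k$, Eq. (8) gives
$$E_{k-1}[Y_k]\ge\chi_kc_k,\qquad\sum_kE[Y_k^2]\le\sum_k\frac{4(a_k^2+3a_k)}{p^2\delta^2}=\frac{4(\gamma+3)}{p\delta^2}.$$
By (7), $\sum_kZ_k\le p+1$.

Apply Doob's maximal inequality to the partial sums of $Y_k-E_{k-1}[Y_k]$ at level $\delta/2$, and to those of $Z_k-E_{k-1}[Z_k]$ at level $\delta p$. Both levels are respected in absolute value outside an event $\mathcal B$ with
$$P(\mathcal B)\le\frac{16\gamma+50}{p\delta^4}=(16\gamma+50)p^{-1/3}. \tag{11}$$

We claim that, outside $\mathcal B$,
$$y_N\ge F(\gamma)-(3\gamma+11)\delta. \tag{12}$$
Since $F<e<3$, we may suppose that $y_N\le3$, so that all $\chi_k$ equal $1$. Equations (6), (7) and (9) then give, for $0\le j\le N$,
$$y_N-y_j\ge\sum_{k>j}\frac{a_k}{p\nu_{k-1}}-\delta,\qquad\nu_j\le1+2\delta-\frac1p\sum_{k\le j}\frac{a_k}{a_k+y_{k-1}}. \tag{13}$$

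**Step 2: reduction of the variances to one parameter.** Let $\bar\gamma=\gamma+\delta$ and $g_k=\bar\gamma+y_k$. By convexity of the reciprocal,
$$\frac{a_k}{a_k+y_{k-1}}\ge\frac{a_k}{g_{k-1}}+\frac{a_k(\bar\gamma-a_k)}{g_{k-1}^2}.$$
By (10), the numbers $a_k(\bar\gamma-a_k)$ change sign at most once, from positive to negative, and their total is $\delta p>0$. All their partial sums are therefore nonnegative.

The weights $g_{k-1}^{-2}$ are positive and nonincreasing. Summation by parts gives $\sum_{k\le j}a_k(\bar\gamma-a_k)g_{k-1}^{-2}\ge0$, and hence
$$\nu_j\le1+2\delta-\sum_{k\le j}\frac{a_k}{pg_{k-1}}. \tag{14}$$

**Step 3: a monotone product.** Set $\theta_k=p^{-1}\sum_{j\le k}a_j$, so that $\theta_0=0$ and $\theta_N=1$. On $[\theta_{k-1},\theta_k)$, let $\nu(t)=\nu_{k-1}$ and $g(t)=g_{k-1}$. Define
$$G(t)=g_N+\delta-\int_t^1\frac{d\tau}{\nu(\tau)},\qquad U(t)=1+3\delta-\int_0^t\frac{d\tau}{G(\tau)}.$$
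The first inequality in (13) shows that $G\ge g\ge\bar\gamma$. Each term of the sum in (14) is at most $(p\bar\gamma)^{-1/2}\le\delta$. Thus (14) shows that $U\ge\nu\ge\delta$.

Consequently, almost everywhere,
$$(GU)'=U/\nu-1\ge0.$$
Put $H=G(1)U(1)$. Then $GU\le H$ on $[0,1]$, and $H\ge G(0)U(0)\ge\gamma$. Moreover,
$$(\log U)'=-\frac1{GU}\le-\frac1H,$$
so $U(1)\le(1+3\delta)e^{-1/H}$. We conclude from (4) that
$$y_N+\gamma+2\delta=G(1)=\frac H{U(1)}\ge\frac{He^{1/H}}{1+3\delta}\ge\frac{F(\gamma)+\gamma}{1+3\delta}.$$
This implies (12). Since $F>1$, Eqs. (11) and (12) prove the assertion in probability.

**Step 4: the expectation.** If $p\ge16\gamma$, then $a_k\le p/4$ for all $k$. We can therefore split the assets into two groups, each with $\sum a_k\ge3p/8$. Let $D'$ and $D''$ be the minima (2) for the two groups. They are independent, each is at least $D$, and each has mean at most $8/3$ by the annealed bound. Hence
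$$E[D^2]\le E[D'D'']\le64/9. \tag{15}$$
Therefore $E[D\mathbf 1_{\mathcal B}]\le\frac83P(\mathcal B)^{1/2}=O(p^{-1/6})$. Together with (12), this proves (5). ∎

### D. Exact analysis for identical variances

Let all variances equal $s$. Lift the returns to $\hat x_i=(1,x_i/\sqrt s)\in\mathbf R^{p+1}$, and write $e_0=(1,0,\dots,0)$. Then
$$E[\hat x_i]=e_0,\qquad E[\hat x_i\hat x_i^{\rm T}]=I_{p+1}.$$
Minimizing first over weights with a given sum $t$, we find
$$\operatorname{dist}^2\big(e_0,\operatorname{span}(\hat x_1,\dots,\hat x_N)\big)=\min_t\Big\{(1-t)^2+\frac{t^2D}s\Big\}=\frac D{s+D}. \tag{16}$$

The extremal markets are built as follows. Let $\pi$ be a positive probability vector on $\{0,\dots,p\}$, and let $1,f_1,\dots,f_p$ be an orthonormal basis of $L^2(\pi)$. In the *simplex market*, each asset independently takes the value
$$v_\omega=\sqrt s\,(f_1(\omega),\dots,f_p(\omega))$$
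with probability $\pi_\omega$. This market is admissible.

The lifted vertices $\hat v_\omega$ are orthogonal, with $\|\hat v_\omega\|^2=1/\pi_\omega$ and $e_0=\sum_\omega\pi_\omega\hat v_\omega$. Thus (16) equals the missing mass:
$$\frac D{s+D}=\sum_{\omega\text{ not drawn}}\pi_\omega. \tag{17}$$
For uniform $\pi$, the $v_\omega$ are the vertices of a regular simplex centered at the origin.

**Theorem 2.** Every admissible market with identical variances $s$ satisfies
$$E\Big[\frac{2\varepsilon}{s+2\varepsilon}\Big]\le\begin{cases}\Big(\dfrac p{p+1}\Big)^N,&N\le p,\\[2mm] \dfrac{(p+1)N^N}{(N+1)^{N+1}},&N>p.\end{cases} \tag{18}$$
For $2\le N\le p$, equality holds if and only if all assets are uniformly distributed on the vertices of one and the same centered regular simplex. For $N>p$, a simplex market attains at least $p/(p+1)$ times the bound.

*Proof.* Take $s=1$. Let $\Pi_k$ project onto the orthogonal complement of $\hat x_1,\dots,\hat x_k$, and put
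$$m_k=\|\Pi_ke_0\|^2,\qquad r_k=\operatorname{rank}\Pi_k.$$
Then $(m_0,r_0)=(1,p+1)$ and $m_k\le r_k$. By (16), the left side of (18) is $E[m_N]$.

Consider one step $(m,r)\to(m',r')$ with $r>0$, conditionally on the past. Let
$$t=m/r,\qquad \xi=e_0\cdot\Pi\hat x,\qquad d=\|\Pi\hat x\|.$$
We have $E[\xi]=E[\xi^2]=m$ and $E[d^2]=r$. The decrease in $m$ is $\xi^2/d^2\ge2t\xi-t^2d^2$, with equality exactly when $\xi=td^2$. The rank falls whenever $\xi\ne0$, which has probability at least $m$ by the Cauchy–Schwarz inequality. Hence
$$E[m']\le(1-t)m,\qquad E[r']\le(1-t)r. \tag{19}$$

Define
$$\phi_n(t)=\max_{0\le\tau\le t}\tau(1-\tau)^n,\qquad V_n(m,r)=r\,\phi_n(m/r),\qquad V_n(0,0)=0.$$
The function $\phi_n$ equals $t(1-t)^n$ up to $t=1/(n+1)$ and is constant afterwards. It is differentiable, concave and nondecreasing on $[0,1]$, and $\phi_n(0)=0$. Therefore
$$V_n(m',r')\le\phi_n'(t)\,m'+\big(\phi_n(t)-t\phi_n'(t)\big)r',$$
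and both coefficients are nonnegative. By (19),
$$E[V_n(m',r')]\le r(1-t)\phi_n(t)\le r\phi_{n+1}(t)=V_{n+1}(m,r). \tag{20}$$
This also holds trivially when $r=0$. Since $V_0(m,r)=m$, iteration gives
$$E[m_N]\le(p+1)\,\phi_N\big(1/(p+1)\big),$$
which is (18).

By (17), uniform $\pi$ gives equality for $N\le p$. For $N>p$, the choice $\pi_1=\dots=\pi_p=1/(N+1)$ gives the last assertion.

Now suppose that equality holds and $2\le N\le p$. Then (20) is an equality at every step, for every ordering of the assets. Note that $\phi_n'(1/(p+1))>0$ for all $n\le N-1$.

At the first step $t=1/(p+1)$, so the first inequality in (19) must be an equality. This forces $\|\hat x_1\|^2=p+1$ almost surely, and the same holds for every asset.

At the second step, we therefore have $t=1/(p+1)$ again. With $\rho=\hat x_1\cdot\hat x_2/(p+1)$, the condition $\xi=td^2$ reads $1-\rho=1-\rho^2$. So $\hat x_1$ and $\hat x_2$ are almost surely equal or orthogonal.

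Since $E[\rho\mid x_1]=1/(p+1)$, almost every value of $x_1$ is an atom of $x_2$ of mass $1/(p+1)$. Thus $x_1$ takes at most $p+1$ values, and by (1) it takes at least $p+1$. It follows that $x_2$ is uniform on these values, whose lifts are orthogonal and of equal length. Applying this to every ordered pair of assets completes the proof. ∎

### E. Interpretation of the bounds

**(a) The concentrated investment level determines the guarantee.** We have $\gamma=p/N_{\rm eff}$, where $N_{\rm eff}=N/q_w^{\rm OR}$ is the effective number of assets in the annealed portfolio. Since $\Phi(\gamma)\to1$ as $\gamma\to\infty$, Theorem 1(ii) shows that $\alpha$ and $\langle s^{-1}\rangle$ alone permit no asymptotic improvement of the annealed bound. Once $\langle s^{-2}\rangle$ is also given, a strict improvement always holds.

**(b) Comparison with the replica value.** For identical variances and $\alpha\ge1$, the asymptotic worst case is
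$$\frac s{2(e^{1/\alpha}-1)}=\frac s2\Big(\alpha-\frac12+O(\alpha^{-1})\Big).$$
The annealed and replica values are $s\alpha/2$ and $s(\alpha-1)/2$. For large $\alpha$, the variances alone therefore guarantee half of the replica correction. At $\alpha=1$ the replica value vanishes, while the worst case is $s/(2(e-1))$.

**(c) Optimally weighted quadrature.** Take a $(p+1)$-dimensional space of square-integrable functions, containing the constants, on any probability space. Evaluating an orthonormal basis $1,f_1,\dots,f_p$ at $N$ independent nodes gives an admissible market. Then (16) is the squared worst-case integration error of the best linear rule, over the unit ball of the space. Equal weights give mean squared error $p/N$. Theorem 2 replaces this by the bound (18), with no boundedness assumption on the functions. For $N\le p$, step functions on cells of equal mass form the hardest space.

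## III. Discussion

We now examine four classes of markets. The first attains the bound of Theorem 1. The others show the effect of additional assumptions on the returns.

### A. Case 1: Two types of variances

We prove Theorem 1(ii). Put
$$p=\lceil\alpha_0N\rceil,\qquad n=\lceil N/q_0\rceil,\qquad s=1/(c_0q_0),\qquad\gamma_0=\alpha_0q_0,$$
so that $p/n\to\gamma_0$. Let the first $n$ assets form a simplex market of variance $s$ with
$$\pi_1=\dots=\pi_p=\pi_*:=\frac1{\max(n,p+1)},\qquad\pi_0=1-p\pi_*.$$
Note that $\|v_0\|^2=s(1/\pi_0-1)\ge sp\pi_*$ is bounded away from zero.

For the other $N-n$ assets, take a simplex law of variance $S=(N^2-1)\|v_0\|^2$ in which one vertex has probability $1-N^{-2}$. That vertex has squared length $S/(N^2-1)=\|v_0\|^2$. After a rotation, we may assume that it is $v_0$.

The market is admissible. Since $S\to\infty$, we have $\langle s^{-1}\rangle\to c_0$, $q_w^{\rm OR}\to q_0$ and $2\varepsilon^{\rm OR}\to s\gamma_0$.

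With probability at least $1-1/N$, all assets of the second type equal $v_0$. On this event, (17) gives $D\ge sM/(1-M)$, where $M$ is the mass of the vertices among $v_1,\dots,v_p$ that the first $n$ assets miss. We have
$$E[M]=p\pi_*(1-\pi_*)^n\longrightarrow\begin{cases}\gamma_0/e,&\gamma_0\le1,\\ e^{-1/\gamma_0},&\gamma_0\ge1.\end{cases}$$
In both cases the limit equals $\gamma_0/(F(\gamma_0)+\gamma_0)$.

Changing one asset changes $M$ by at most $1/n$, so the Efron–Stein inequality gives $\operatorname{Var}M\le1/n$. Therefore $M/(1-M)\to\gamma_0\Phi(\gamma_0)$ in probability, and
$$\liminf E[\varepsilon]/\varepsilon^{\rm OR}\ge\Phi(\gamma_0).$$
Part (i) supplies the opposite inequality. ∎

### B. Case 2: Independent defaults

In a simplex market, the returns of an asset in different scenarios are uncorrelated but generally dependent. Large risks also occur when all entries are independent.

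**Proposition 3.** For all $N$, $p$ and $s_1,\dots,s_N$, there is an admissible market with independent entries, identically distributed across scenarios, for which $E[\varepsilon]\ge\varepsilon^{\rm OR}/e$.

*Proof.* For $b>0$, let
$$x_{i\mu}=\begin{cases}b&\text{with probability }s_i/(s_i+b^2),\\-s_i/b&\text{otherwise (default).}\end{cases} \tag{21}$$
This law has mean $0$ and variance $s_i$. In a scenario without defaults, every combination with $\sum_iv_i=1$ returns exactly $b$. With $A=\sum_ia_i$, it follows that
$$E[D]\ge pb^2\prod_i(1+b^2a_i)^{-1}\ge pb^2e^{-b^2A}.$$
Choosing $b^2=1/A$ gives $E[D]\ge p/(eA)=2\varepsilon^{\rm OR}/e$. ∎

This market exceeds the replica value for $1<\alpha<e/(e-1)\approx1.58$, whatever the variances are. Together with (5), it also shows that the worst-case ratio $E[\varepsilon]/\varepsilon^{\rm OR}$ tends to $1/e$ as $p\to\infty$ and $\gamma\to0$. This limit holds along every such sequence of variance profiles, and it holds within the class of independent entries.

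### C. Case 3: Symmetric returns

The asymmetry of defaults is essential, as the following complement shows. Its proof, given in Appendix A, uses the standard leave-one-out and Jensen argument (compare [8]).

**Proposition 4.** Consider an admissible market in which each $x_i$ has the same law as $-x_i$. If $\gamma\le\Gamma$ and $N\le\Gamma p$, then
$$E[\varepsilon]\le\big((1-1/\alpha)_++C_\Gamma\,p^{-1/8}\big)\varepsilon^{\rm OR}.$$

Normal returns give $E[\varepsilon]=\varepsilon^{\rm OR}(p-N+1)_+/p$. Under symmetry, the formula of [4] is thus the asymptotic worst case, with no condition on higher moments.

### D. Case 4: Nonsingular sample covariance matrix

The analysis in [4] assumes that $J=(x_i\cdot x_j/N)_{i,j}$ is invertible, whereas the extremal markets of Case 1 contain duplicated assets. Invertibility gives a further upper bound, but it does not make the replica value an upper bound.

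**Proposition 5.** (i) If an admissible market has $J$ almost surely invertible, then
$$E[\varepsilon]\le\Big(2\langle s^{-1}\rangle\log\frac{p+2}{p-N+2}\Big)^{-1}.$$

(ii) For every $\alpha_0>1$, there are admissible markets with $N\to\infty$, $\alpha\to\alpha_0$, unit variances and $J$ almost surely invertible such that
$$\liminf\frac{E[\varepsilon]}{\varepsilon^{\rm R}}\ge\frac1{\alpha_0(1-e^{-1/\alpha_0})}>1.$$

(iii) For $1<\alpha_0<2$, there are admissible markets with $N\to\infty$ and $\alpha\to\alpha_0$ in which all $Np$ returns are independent, with a common smooth density depending on $N$, and
$$\liminf\frac{E[\varepsilon]}{\varepsilon^{\rm R}}\ge\Big(\frac12-o(1)\Big)\log\frac1{\alpha_0-1}.$$
Here $o(1)$ refers to $\alpha_0\downarrow1$.

The proof is in Appendix B. For unit variances and large $\alpha$, parts (i) and (ii) both give $\frac12(\alpha-\frac12+O(\alpha^{-1}))$, in agreement with Sec. II E(b). Part (iii) shows that the moment assumption of [4] cannot be dropped: with its other hypotheses in place, the formula can be too small by an arbitrarily large factor.

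## IV. Conclusion

For independent assets with centered, serially uncorrelated returns, we have determined the largest minimal investment risk compatible with given limits of $\alpha$, $\langle s^{-1}\rangle$ and $\langle s^{-2}\rangle$. It equals $\Phi(\alpha q_w^{\rm OR})\varepsilon^{\rm OR}$. For identical variances and $2\le N\le p$, the regular simplex is the unique maximizer of $E[2\varepsilon/(s+2\varepsilon)]$ at every finite size.

Three refinements remain open. First, Theorem 1 is sharp given the two averages of the variances, but a complete variance profile may permit a smaller bound. Second, for independent entries, we have identified the worst case only in the limit $\gamma\to0$. Third, for invertible $J$, our upper and lower bounds agree to two terms at large $\alpha$ but differ in order as $\alpha\downarrow1$.

## V. Appendix

### A. Proof of Proposition 4

Use the normalization (10), and assume that $p$ is large. Let $X$ be the matrix with rows $x_i^{\rm T}$, and put
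$$\lambda=p^{3/4},\qquad R=(XX^{\rm T}+\lambda)^{-1},\qquad T=E[\operatorname{Tr}R].$$
If $Xz=\mathbf 1$, then $\mathbf 1^{\rm T}R\mathbf 1\le\|z\|^2$. Hence $y_N\ge\mathbf 1^{\rm T}R\mathbf 1$.

By symmetry, $\mathbf 1^{\rm T}R\mathbf 1$ has the law of $\sigma^{\rm T}R\sigma$, where $\sigma$ consists of independent uniform signs. Given $X$, this has mean $\operatorname{Tr}R$ and variance at most $2N/\lambda^2$. Also,
$$\lambda\operatorname{Tr}(X^{\rm T}X+\lambda)^{-1}=\lambda\operatorname{Tr}R+p-N. \tag{22}$$
By interlacing, removing one asset increases the left side by an amount in $[0,1]$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{Tr}R)\le N/\lambda^2$. Thus $\mathbf 1^{\rm T}R\mathbf 1$ has mean $T$ and variance $O(p^{-1/2})$.

The Schur complement formula reads
$$\frac1{R_{ii}}=\lambda+\lambda x_i^{\rm T}\Big(\sum_{j\ne i}x_jx_j^{\rm T}+\lambda\Big)^{-1}x_i.$$
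By (1) and (22), its mean is at most $\lambda+s_iW$, where $W=p-N+1+\lambda T>0$. Two applications of Jensen's inequality give
$$T\ge\sum_i\frac{a_i}{W+\lambda a_i}\ge\frac p{W+\lambda\gamma}.$$
Hence
$$\frac1T\le(1-1/\alpha)_++p^{-1}+p^{-1/4}(T+\gamma).$$
Treating the cases $T\le p^{1/8}$ and $T>p^{1/8}$ separately, we obtain $1/T\le(1-1/\alpha)_++O(p^{-1/8})$. In particular, $T\ge1/2$.

By Chebyshev's inequality, $y_N\ge T-p^{-1/8}$ outside an event of probability $O(p^{-1/4})$. By (15), that event contributes $O(p^{-1/8})$ to $E[D]$. ∎

### B. Proof of Proposition 5

**Part (i).** Order the assets so that the $a_k$ are nondecreasing, and let $D_k$ be the minimum (2) for the first $k$ assets. For $k\ge2$, let $r$ be the point of the hull of the first $k-1$ assets nearest to the origin. Let $Q'$ project onto the orthogonal complement of their differences. Then $Q'r=r$, and $Q'$ has rank $p-k+2$ by invertibility.

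For every real $t$, the point $(1-t)r+tQ'x_k$ lies in the hull of the first $k$ assets. Therefore
$$E[D_k]\le(1-t)^2E[D_{k-1}]+t^2s_k(p-k+2).$$
Optimizing over $t$ gives
$$\frac1{E[D_k]}\ge\frac1{E[D_{k-1}]}+\frac{a_k}{p-k+2}.$$
Also $1/E[D_1]=a_1/p\ge a_1/(p+1)$. By Chebyshev's sum inequality,
$$\frac1{E[D]}\ge\sum_{k=1}^N\frac{a_k}{p-k+2}\ge\langle s^{-1}\rangle\log\frac{p+2}{p-N+2}.$$

**Adding noise.** Take an admissible market with unit variances and $N\le p$. Let $V$ be the span of the differences $x_i-x_1$. For $0<\eta<1$, set
$$x_i^\eta=\sqrt{1-\eta^2}\,x_i+\eta n_i,$$
where the $n_i$ are standard normal vectors, independent of each other and of the market. The new market is admissible, and its matrix $J$ is almost surely invertible. We claim that its minimum $D^\eta$ satisfies
$$\liminf_{\eta\to0}E[D^\eta]\ge(p-N+1)\,E\Big[\frac D{p-\dim V}\Big]. \tag{23}$$

Condition on the $x_i$. Split $\{v:\sum_iv_i=0\}$ as $W_0\oplus W_1$, where $W_0$ is the kernel of $v\mapsto\sum_iv_ix_i$ on that space. The perturbed differences span the same space as the vectors $\sum_iv_in_i$ with $v\in W_0$, together with the vectors $\sum_iv_ix_i^\eta$ with $v\in W_1$.

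As $\eta\to0$, this space converges almost surely to $V\oplus L$. Here $L$ is the projection of $\{\sum_iv_in_i:v\in W_0\}$ onto $V^\perp$. It is a uniformly distributed subspace of $V^\perp$ of dimension $N-1-\dim V$.

The nearest point $r$ of the original hull lies in $V^\perp$ and has $\|r\|^2=D$. Thus $D^\eta\to\operatorname{dist}^2(r,L)$, whose conditional mean is $D(p-N+1)/(p-\dim V)$. Fatou's lemma proves (23).

In parts (ii) and (iii), we take $p=\lceil\alpha_0N\rceil$. For each $N$, we choose $\eta$ so small that $E[D^\eta]$ is at least the right side of (23) minus $1/N$.

**Part (ii).** Start from the regular simplex market. If $K$ distinct vertices are drawn, then $\dim V=K-1$, and (17) gives $D=(p+1-K)/K$. The right side of (23) equals
$$(p-N+1)E[1/K]\ge\frac{p-N+1}{E[K]}.$$
Since $E[K]/p\to1-e^{-1/\alpha_0}$ and $2\varepsilon^{\rm R}\to\alpha_0-1$, the claim follows.

**Part (iii).** We use the following result of Coja-Oghlan et al. [14], in the form stated in [15, Eq. (1.2)]. Fix $t>0$, and let an $N\times N$ matrix over $\mathbf F_2$ have independent entries equal to $1$ with probability $t/N$. Its nullity divided by $N$ converges in probability to
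$$\kappa(t)=\max_{0\le a\le t}f(a),\qquad f(a)=e^{-\bar a}+(1+a)e^{-a}-1,\qquad\bar a=te^{-a}.$$

We first show that $\kappa(t)\le(1+o(1))e^{-t}$ as $t\to\infty$. For every $a\in[0,t]$,
$$f(a)\le-\bar a+\frac{\bar a^2}2+\frac{(1+a)\bar a}t\le\frac{\bar a}t+\frac{\bar a^2}2. \tag{24}$$
This handles $a=t$, and $f(0)=e^{-t}$.

At an interior critical point, $ae^{-a}=\bar ae^{-\bar a}$. Then $a=te^{-\bar a}$ and $f(a)=(a+\bar a+a\bar a)/t-1$. These relations are symmetric in $a$ and $\bar a$, so we may assume that $\bar a\le a$.

- If $\bar a=a$, then $a\le\log t$ and $f(a)<0$ for large $t$.
- If $\bar a<a$, then $\bar a<1$. We obtain successively $a\ge t/e$, $\bar a\le te^{-t/e}$, $a\ge t(1-\bar a)=t-o(1)$, and $\bar a\le(1+o(1))te^{-t}$. Now (24) gives the required bound.

Take the market (21) with $s_i=1$ and $b^2=t/(N-t)$. Each entry defaults with probability $t/N$. The number $K_0$ of scenarios without defaults satisfies $K_0/N\to\alpha_0e^{-t}$ in probability. Hence
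$$D\ge b^2K_0\to\alpha_0te^{-t}.$$

The space $V$ is spanned by the differences of the rows of the 0–1 matrix of defaults. The real rank of that matrix is at least the rank over $\mathbf F_2$ of its first $N\times N$ block. Therefore, with probability tending to one,
$$p-\dim V\le\big(\alpha_0-1+\kappa(t)+o(1)\big)N.$$
The perturbed entries are independent and have a common smooth density. By (23), the perturbed markets satisfy
$$\liminf_{N\to\infty}\frac{E[\varepsilon]}{\varepsilon^{\rm R}}\ge\frac{\alpha_0te^{-t}}{\alpha_0-1+\kappa(t)}.$$
Choosing $t=\log(1/(\alpha_0-1))$ completes the proof. ∎
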